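# When does the quantile correlation coefficient exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile correlation coefficient of Choi and Shin is the signed geometric mean of two quantile regression slopes. These slopes can have opposite signs, in which case the coefficient is undefined. We ask for which random vectors it exists for every two linear combinations at every level, and whether only elliptical vectors qualify. Existence holds exactly when centered expected shortfall is a Radon norm in dimension two, or a Euclidean norm in higher dimensions. This does not force ellipticity. There are bivariate counterexamples which are bounded, and others whose density is normal outside an arbitrarily small disc. Counterexamples with finite variance exist in every dimension. In dimension at least three, finite variance together with a common marginal distribution does force ellipticity. The second moment is the exact threshold: with Student $t_\nu$ marginals, $1<\nu<2$, the quantile correlation matrix can follow any smooth path of positive definite correlation matrices from the median to the tails.

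## 1. Introduction

The Pearson correlation coefficient is the signed geometric mean of the least squares slopes of $Y$ on $X$ and of $X$ on $Y$. This mean can always be taken, because both slopes are positive multiples of one covariance. Choi and Shin (2018) used the $\tau$-quantile regression slopes instead, and defined
$$\rho_\tau=\operatorname{sign}(\beta_{2.1}(\tau))\sqrt{\beta_{2.1}(\tau)\beta_{1.2}(\tau)}.$$
They measure tail dependence by $\rho^D_\tau=\rho_\tau-\rho_{0.5}$ and tail asymmetry by $\rho^A_\tau=\rho_\tau-\rho_{1-\tau}$. The coefficient has since been used in quantile factor models (Gonçalves and Silva, 2020) and in partial quantile regression (Méndez-Civieta et al., 2021).

Theorem 2.2 of Choi and Shin (2018) asserts that the product under the root is never negative. Example 2.1 below shows that this is incorrect, so existence of $\rho_\tau$ is a property of the distribution. For asset returns, one wants a correlation between any two portfolios. We therefore ask: *for which random vectors does $\rho_\tau$ exist for all pairs of linear combinations and all $\tau$? Must such a vector be elliptical?*

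Earlier work suggests that it must. Requirements on the mean regressions of all linear combinations characterize elliptical symmetry (Eaton, 1986). In risk aggregation, the square-root formula is exact for elliptical models, and its error is used to measure departure from ellipticity (Scholl and Paulusch, 2026). In dimension at least three, our property turns out to be equivalent to exactness of that formula for expected shortfall.

This equivalence is obtained by joining known facts. Quantile regression minimizes centered expected shortfall (Rockafellar et al., 2008), whose geometry is that of the zonoid regions of Koshevoy and Mosler (1997). We show that agreement of signs means symmetry of the associated Birkhoff orthogonality. Such symmetry was studied by Birkhoff (1935), Day (1947) and James (1947); see Balestro et al. (2019) for asymmetric norms.

Our main results concern how the different levels fit together, which does not seem to have been studied. First, ellipticity is not forced, in the plane not even under boundedness or log-concavity. Second, finite variance imposes an exact identity on the curve $\tau\mapsto\rho_\tau$ whenever the square-root formula holds at all levels. In that case a quantile correlation cannot grow monotonically into the tail. Third, these restrictions disappear just below the second moment.

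Section 2 characterizes existence, Section 3 gives the non-elliptical distributions, Section 4 treats the second moment, and Section 5 concludes. Proofs are in the Appendix.

## 2. Sign compatibility

Section 2.1 treats one level and Section 2.2 treats all levels together. Throughout, $Z$ is an integrable random vector in $\mathbb R^d$, $d\ge2$, not concentrated on a hyperplane. Slopes do not depend on location, so we take $EZ=0$.

### 2.1 Definition and properties

Let $l_\tau(e)=e(\tau-I(e<0))$, and let $Q_u$ be the quantile function of $u^\top Z$. Put
$$N_\tau(u)=\min_\alpha E[l_\tau(u^\top Z-\alpha)]=-\int_0^\tau Q_u(s)\,ds. \tag{1}$$
Thus $N_\tau(u)/\tau$ is the expected shortfall of $u^\top Z$. As a function of $u$, $N_\tau$ is convex, positively homogeneous and positive away from $0$. It is concave in $\tau$, and $N_{1-\tau}(u)=N_\tau(-u)$.

For $u\neq0$, the $\tau$-quantile regression slopes of $v^\top Z$ on $u^\top Z$ form the nonempty compact interval
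$$B_\tau(v|u)=\operatorname{argmin}_b N_\tau(v-bu).$$

**Definition 2.1.** *$Z$ is sign-compatible at level $\tau$ if $bc\ge0$ for all nonzero $u,v$ and all $b\in B_\tau(v|u)$, $c\in B_\tau(u|v)$.*

**Example 2.1 (Opposite slopes).** Let $(X,Y)$ be uniform on $(-1,-2)$, $(3,-1)$, $(-2,3)$, and let $\tau\le1/3$. By (1), the two regressions minimize
$$\max(2-b,\ 1+3b,\ -3-2b)\quad\text{and}\quad\max(1-2c,\ -3-c,\ 2+3c).$$
Hence $\beta_{2.1}(\tau)=1/4$ and $\beta_{1.2}(\tau)=-1/5$. The proof of Theorem 2.2 in Choi and Shin (2018) takes a negative slope out of the loss function without an absolute value.

For a function $N$ as above, write $v\perp u$ if $N(v+tu)\ge N(v)$ for all real $t$. This is Birkhoff orthogonality. A norm on $\mathbb R^2$ for which $\perp$ is symmetric is called a Radon norm. Euclidean norms and the regular hexagonal norm are examples.

**Theorem 2.2.** *For $d=2$, $Z$ is sign-compatible at $\tau$ if and only if $N_\tau$ is a Radon norm. For $d\ge3$, it is sign-compatible at $\tau$ if and only if*
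$$N_\tau(u)=\sqrt{u^\top\Sigma(\tau)u}\qquad\text{for all }u \tag{2}$$
*for some positive definite $\Sigma(\tau)$.*

Existence brings the other properties of a correlation with it.

**Theorem 2.3.** *Let $Z$ be sign-compatible at $\tau$.*

*(i) Every two nonzero linear combinations have $|\rho_\tau|\le1$.*

*(ii) The slopes at levels $\tau$ and $1-\tau$ coincide.*

*(iii) Under (2), the slopes are unique, and the quantile correlation matrix of $Z$ is the correlation matrix of $\Sigma(\tau)$.*

By (ii), if two assets have different quantile correlations at $\tau$ and $1-\tau$, then some two portfolios of them have slopes of opposite signs.

### 2.2 Level-wise elliptical distributions

**Definition 2.4.** *$Z$ is level-wise elliptical if (2) holds for every $\tau\in(0,1)$.*

Such a vector is sign-compatible at all levels, and for $d\ge3$ the converse holds. Recall that $Z$ is elliptical if, for some matrix $\Sigma$ and random variable $\xi$, every $u^\top Z$ is distributed as $\sqrt{u^\top\Sigma u}\,\xi$. By (1), this happens exactly when $Z$ is level-wise elliptical and the matrices $\Sigma(\tau)$ are all proportional. Then $\rho_\tau$ does not depend on $\tau$.

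The question is thus whether the shape of $\Sigma(\tau)$ can vary. The next lemma specifies the projections that would produce a prescribed shape.

Let $\xi$ be integrable, with even continuous density $\varphi$ and distribution function $\Phi$. Put
$$n(p)=\int_p^\infty s\varphi(s)\,ds,\qquad m=n/\varphi.$$
Let $S(p)$ be a smooth, even, bounded family of positive definite matrices, with $\varphi>0$ on the support of $S'$. For unit vectors $u$, define
$$h(p,u)=\sqrt{u^\top S(p)u},\qquad T_u(p)=p\,h(p,u)-m(p)\,\partial_ph(p,u). \tag{3}$$
The last term is taken to be zero outside the support of $S'$.

**Lemma 2.5.** *Suppose that, for every unit $u$, $T_u$ is increasing and $u^\top Z$ is distributed as $T_u(\xi)$. Then $Z$ is level-wise elliptical, with $\Sigma(\Phi(p))=n(p)^2S(p)$.*

The difficulty is to choose $S$ so that the laws of $T_u(\xi)$ are the projections of a single probability distribution.

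## 3. Non-elliptical distributions

If all moments exist, $E[T_u(\xi)^{k}]$ has to be a homogeneous polynomial of degree $k$ in $u$, for every $k$. These are infinitely many nonlinear equations for $S$. In the plane they can be solved exactly, by ellipses whose axes rotate according to a band-limited function of a suitable parameter.

**Theorem 3.1.** *Let $f_0$ be a rotation-invariant probability density on $\mathbb R^2$ in the Schwartz class, with $f_0(0)>0$. For every $\delta>0$ and integer $K\ge0$, there is a smooth function $g$ such that*

*(i) $g(x)=0$ for $|x|\ge\delta$, and $\|g\|_{C^K}<\delta$;*

*(ii) $f_0+g$ is the density of a level-wise elliptical vector $(X,Y)$;*

*(iii) the quantile correlation of $X$ and $Y$ is positive at some levels and negative at others.*

*In particular, $(X,Y)$ is not elliptical.*

A compactly supported $f_0$ gives a bounded example. The standard normal density, with $K=2$ and small $\delta$, gives a strictly log-concave example that is normal outside a small disc. So no lightness of tails restores ellipticity in the plane.

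The construction uses the complex structure of $\mathbb R^2$. A different one works in every dimension.

**Theorem 3.2.** *For every $d\ge2$ there is a level-wise elliptical vector in $\mathbb R^d$ which has a positive continuous density and finite variance, and is not elliptical.*

## 4. Tail dependence and the second moment

In both constructions the shape of $\Sigma(\tau)$ oscillates. With finite variance, some oscillation is unavoidable. For a level-wise elliptical pair $(X,Y)$, put
$$\sigma_i(\tau)=\sqrt{\Sigma_{ii}(\tau)},\qquad \kappa=\log(\sigma_1/\sigma_2),\qquad\vartheta=\arccos\rho_\tau .$$
These functions are locally Lipschitz. A dot denotes differentiation in $\tau$.

**Theorem 4.1.** *Let $(X,Y)$ be level-wise elliptical with finite variance. Then*
$$\int_0^{1/2}\dot\vartheta^2\sqrt{\det\Sigma}\,d\tau=\int_0^{1/2}\dot\kappa^2\sqrt{\det\Sigma}\,d\tau<\infty. \tag{4}$$
*Moreover, the following are equivalent:*

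*(i) $(X,Y)$ is elliptical;*

*(ii) $Y$ is distributed as $cX$ for some $c>0$;*

*(iii) $\rho_\tau$ is monotone on $(0,1/2]$.*

Identity (4) says that any variation of the quantile correlation across levels must be matched by variation in the ratio of the marginal expected shortfalls.

**Corollary 4.2.** *Let $d\ge3$. Suppose that the components of $Z$ have finite variance and the same distribution up to scale. Then $Z$ is sign-compatible at every level if and only if it is elliptical.*

Theorem 3.2 shows that the assumption on the marginals cannot be dropped. The next theorem shows that the variance cannot be replaced by any lower moment.

**Theorem 4.3.** *Let $d\ge2$ and $1<\nu<2$. Let $R(s)$, $0\le s\le1$, be a smooth path of positive definite $d\times d$ correlation matrices. For all small $\epsilon>0$ there is a level-wise elliptical vector with $t_\nu$ marginals whose quantile correlation matrix at level $\tau$ is*
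$$R\big((1+t_{\nu,\tau}^2)^{-\epsilon/2}\big),$$
*where $t_{\nu,\tau}$ is the $\tau$-quantile of $t_\nu$.*

**Example 4.1 (Correlation growing into the tail).** Take $d=2$ and $R_{12}(s)=0.9(1-s)$. Then $\rho_{0.5}=0$, and $\rho^D_\tau=\rho_\tau$ increases strictly to $0.9$ as $\tau\downarrow0$. Statements (ii) and (iii) of Theorem 4.1 hold, while (i) fails.

## 5. Conclusion

The quantile correlation exists for all portfolios exactly when centered expected shortfall is a Radon norm ($d=2$) or a Euclidean norm ($d\ge3$). Requiring this at all levels excludes tail asymmetry. It does not exclude tail dependence, and it does not imply ellipticity in any dimension. For $d\ge3$ and a common marginal distribution, the second moment is the threshold at which ellipticity is forced.

We have not determined whether non-elliptical examples with $d\ge3$ can have moments of order above two. In particular, we do not know whether they can be bounded.

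## Appendix - proofs

Fix an even smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\hat g(\eta)=\int e^{i\eta^\top x}g(x)\,dx$.

**Proof of Theorem 2.2.** We omit $\tau$. Note that $v\perp u$ means $0\in B(v|u)$. We first show that sign compatibility is equivalent to symmetry of $\perp$.

Suppose that $v\perp u$ but $N(u-cv)<N(u)$ for some $c$. Let $v_t=v-tcu$ with $t>0$ small. Then $-tc\in B(v_t|u)$, and $N(u-cv_t)<N(u)$ by continuity. By convexity, every element of $B(u|v_t)$ has the strict sign of $c$. Sign compatibility therefore fails.

Conversely, let $\perp$ be symmetric, let $b\in B(v|u)$, and let $bc<0$. We have $v-bu\perp u$, and hence $u\perp v-bu$. Thus
$$N(u-cv)=N\big((1-bc)u-c(v-bu)\big)\ge(1-bc)N(u)>N(u),$$
so $c\notin B(u|v)$.

Next we show that symmetry of $\perp$ makes $N$ even. It gives
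$$v\perp u\iff u\perp v\iff u\perp-v\iff-v\perp u.$$
For almost every $v$, $N$ is differentiable at both $v$ and $-v$. The gradients in $v$ of $\log N(v)$ and $\log N(-v)$ then annihilate the same vectors $u$. By Euler's identity both have inner product $1$ with $v$, so they are equal. The locally Lipschitz function $\log N(v)-\log N(-v)$ is therefore constant on $\mathbb R^d\setminus\{0\}$. It is odd, so it vanishes.

Thus $N$ is a norm, which settles $d=2$. For $d\ge3$, a real norm has symmetric Birkhoff orthogonality if and only if it comes from an inner product (Day, 1947; James, 1947). $\Box$

**Proof of Theorem 2.3.** Since $N_\tau$ is even, $N_{1-\tau}=N_\tau$, which is (ii). Evenness also allows the comparison of losses used by Choi and Shin (2018, Theorem 2.5(i)). For slopes with $bc\ne0$,
$$N(v-bu)=|b|N(u-v/b)\ge|b|N(u-cv)=|bc|N(v-u/c)\ge|bc|N(v-bu).$$
This gives (i), unless $v=bu$, in which case $bc=1$. Under (2), the slopes are $u^\top\Sigma v/u^\top\Sigma u$ and $u^\top\Sigma v/v^\top\Sigma v$, which gives (iii). $\Box$

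**Proof of Lemma 2.5.** We have $n'=-p\varphi$ and $n(-\infty)=0$. Hence $T_u\varphi=-\partial_p(nh)$, and (1) gives
$$N_{\Phi(p)}(u)=-\int_{-\infty}^pT_u\varphi=n(p)h(p,u).\qquad\Box$$

**Proof of Theorem 3.1.** We use the range theorem of Helgason (1999, Chapter I, Section 2). Let $r$ be smooth on $\mathbb R\times\mathbb S^1$, vanish for $|y|\ge A_0$, and satisfy $r(-y,-u)=r(y,u)$. Suppose that, for every $k\ge0$, $\int y^kr(y,u)\,dy$ is the restriction of a homogeneous polynomial of degree $k$. Then there is a smooth $g$, vanishing for $|x|\ge A_0$, whose integral over the line $u^\top x=y$ is $r(y,u)$.

Since $\hat g(su)=\int e^{isy}r(y,u)\,dy$, Fourier inversion gives, for $A_0\le1$,
$$\|g\|_{C^K}\le C_K\sup_u\|r(\cdot,u)\|_{C^{J}},\qquad J=K+3. \tag{5}$$
We may assume that $\delta\le1$ and that $f_0>\delta$ on $\{|x|\le\delta\}$.

*Step 1: a locally polynomial marginal.* Let $\varphi_0$ be the marginal density of $f_0$, and let $P$ be its Taylor polynomial of degree $J$ at $0$. For $0<a<\delta/2$, set
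$$\varphi(p)=\varphi_0(p)+\frac{d}{dp}\Big[\chi(p/a)\int_0^p(P-\varphi_0)\Big].$$
Then $\varphi$ is even and has integral $1$. It equals $P$ on $[-a,a]$ and $\varphi_0$ outside $[-2a,2a]$, and $\|\varphi-\varphi_0\|_{C^J}=O(a)$. Fix $a$ so small that $\varphi>0$ on $[-2a,2a]$ and $C_K\|\varphi-\varphi_0\|_{C^J}<\delta/2$. On $[-a,a]$, the function $n$ is a polynomial of degree at most $J+2$.

*Step 2: the ellipses.* The spectrum of a function on $\mathbb R$ is the support of its distributional Fourier transform, oriented so that $e^{i\lambda t}$ has spectrum $\{\lambda\}$. For bounded functions with compact spectra, the spectrum of a product lies in the sum of the spectra. An integrable function whose spectrum omits $0$ has integral $0$.

Define $\gamma$ by $\gamma(-\infty)=0$ and
$$\gamma'(t)=\frac{2a}{\pi}\,\frac{t-\sin t}{t^3}=\frac a{2\pi}\int_{-1}^1(1-|s|)^2e^{ist}\,ds.$$
Then $\gamma$ maps $\mathbb R$ increasingly onto $(0,a)$, all its derivatives are bounded, and $\gamma'\asymp\langle t\rangle^{-2}$. Both $\gamma$ and $\gamma'$ have spectrum in $[-1,1]$.

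Let $W=J+3$ and $\lambda=6W$. Choose a nonzero Schwartz function $b$ with spectrum in $[\lambda-1,\lambda+1]$, and put
$$z(t)=\int_{-\infty}^t\varphi(\gamma)\gamma' b,\qquad V(t)=\tfrac12\,n(\gamma(t))\,b(t).$$
The integrand is a Schwartz function whose spectrum omits $0$, so $z$ is a Schwartz function. By Step 1, both $z$ and $V$ have spectrum in $[\lambda-W,\lambda+W]$.

Define $\zeta(\pm\gamma(t))=z(t)$, and set $\zeta(p)=0$ for $p=0$ and for $|p|\ge a$. The operator $(1/\gamma')\partial_t$ preserves the Schwartz class. Hence all derivatives of $\zeta$ tend to zero at $0$ and $\pm a$, and $\zeta$ is smooth on $\mathbb R$.

Identify $u$ with $u_1+iu_2$. For small $\epsilon>0$, define $S(p)$ by
$$h(p,u)=|u+\epsilon\zeta(p)\bar u|.$$
For $|u|=1$, write $\omega=\bar u/u$ and $A=1+\epsilon z\omega$. At $p=\gamma(t)$ we have $h^2=A\bar A$ and $m\zeta'=2V$. Thus (3) becomes
$$T_u(\gamma)=(A\bar A)^{1/2}\Big(\gamma-\frac{\epsilon V\omega}{A}-\frac{\epsilon\bar V\bar\omega}{\bar A}\Big).$$

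*Step 3: the moment conditions.* The map $T_u$ is odd and equals the identity for $|p|\ge a$. So the odd moments of $T_u(\xi)$ vanish, and
$$E[T_u(\xi)^{2k}]=\text{const}+2\int_{\mathbb R}T_u(\gamma)^{2k}\,\varphi(\gamma)\gamma'\,dt. \tag{6}$$
The multinomial theorem gives
$$T_u(\gamma)^{2k}=\sum_{q+j+l=2k}\frac{(2k)!}{q!\,j!\,l!}(-\epsilon)^{j+l}\gamma^q\,\big[(V\omega)^jA^{k-j}\big]\big[(\bar V\bar\omega)^l\bar A^{k-l}\big].$$
The first bracket is a power series in $\omega$, and the second is a power series in $\bar\omega=\omega^{-1}$. Fix $M>k$ and consider the coefficient of $\omega^M$.

If $j\le k$, the first bracket is a polynomial of degree at most $k$, so the term contributes nothing.

If $j>k$, then $q,l<k$, and the second bracket is a polynomial of degree at most $k$ in $\bar\omega$. The coefficient of $\omega^M$ is then a finite linear combination of products
$$\gamma^qV^jz^\alpha\bar V^l\bar z^\beta,\qquad s:=l+\beta\le k,\quad j+\alpha=M+s.$$
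Multiply such a product by $\varphi(\gamma)\gamma'$. The spectrum of the result lies within distance
$$(M+2s)W+q+J+1\le5MW$$
of $M\lambda=6MW$. It omits $0$, so the integral vanishes.

Hence (6) contains no power $\omega^M$ with $M>k$. Being real, it contains none with $M<-k$. For $|M|\le k$ we have $\omega^M=u^{k-M}\bar u^{k+M}$ on the circle. Therefore (6) is the restriction of a homogeneous polynomial of degree $2k$.

*Step 4: the density.* As $\epsilon\to0$, $T_u$ tends to the identity with all derivatives, uniformly in $u$. For small $\epsilon$ it is therefore an increasing diffeomorphism. Put
$$r(y,u)=\partial_y\Phi(T_u^{-1}(y))-\varphi_0(y).$$
This function is smooth, even in each variable, and zero for $|y|\ge2a$. By Step 3 it satisfies the moment conditions. It tends to $\varphi-\varphi_0$ in $C^J$ as $\epsilon\to0$.

Helgason's theorem and (5) now give a real $g$ satisfying (i), when $\epsilon$ is small. Then $f_0+g\ge0$, and its projections are the laws of $T_u(\xi)$. Lemma 2.5 gives (ii). By Theorem 2.3(iii),
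$$\rho_{\Phi(p)}=\frac{2\epsilon\operatorname{Im}\zeta(p)}{|1-\epsilon^2\zeta(p)^2|}.$$
The nonzero functions $z$ and $\bar z$ have disjoint spectra, so $\operatorname{Im}z\not\equiv0$. Also $\int\operatorname{Im}z=0$. This proves (iii). $\Box$

Theorems 3.2 and 4.3 need estimates in the tails. For functions on $\mathbb R\times\mathbb S^{d-1}$, write $a=\mathcal O(b)$ if
$$|\partial_p^k\partial_u^\alpha a(p,u)|\le C_{k,\alpha}\,b(p)\langle p\rangle^{-k}\qquad\text{for all }k,\alpha.$$
Constants do not depend on $\epsilon$, or on $S_*$ and $\Lambda$ below.

**Lemma A.1.** *In (3), assume that $\varphi>0$, $\varphi=\mathcal O(\varphi)$ and $n\asymp\langle p\rangle^2\varphi$. Let $S(p)$ and a constant matrix $S_*$ lie in a fixed compact set of positive definite matrices. Suppose that*
$$S'=\mathcal O(\epsilon\langle p\rangle^{-1}),\qquad |S(p)-S_*|\le C\epsilon\Lambda(p),$$
*where $\Lambda\ge1$ is a 1-Lipschitz function of $\log\langle p\rangle$. Put $h_*=\sqrt{u^\top S_*u}$. For small $\epsilon$, $T_u$ is an odd increasing diffeomorphism with $\partial_pT_u=h+\mathcal O(\epsilon)$ and $T_u-ph_*=\mathcal O(\epsilon\Lambda\langle p\rangle)$. Moreover,*
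$$D(y,u):=P(T_u(\xi)\le y)-P(h_*\xi\le y)=\mathcal O\big(\epsilon\Lambda(y)\langle y\rangle\varphi(y)\big).$$

*Proof.* Since $n'=-p\varphi$, we have $m=\mathcal O(\langle p\rangle^2)$. Also $h=\mathcal O(1)$, $\partial_ph=\mathcal O(\epsilon\langle p\rangle^{-1})$ and $h-h_*=\mathcal O(\epsilon\Lambda)$. The statements about $T_u$ follow from (3).

For $0\le s\le1$, the odd maps $T^s=(1-s)ph_*+sT_u$ satisfy $T^s=\mathcal O(\langle p\rangle)$ and $\partial_pT^s\asymp1$. Their inverses $P^s$ satisfy $\langle P^s\rangle\asymp\langle y\rangle$ and, by implicit differentiation, $P^s=\mathcal O(\langle y\rangle)$. Differentiating $\Phi(P^s)$ in $s$ gives
$$D=-\int_0^1\Big[\frac{\varphi\,(T_u-ph_*)}{\partial_pT^s}\Big]_{p=P^s(y,u)}ds.$$
The bracket is $\mathcal O(\epsilon\Lambda\langle p\rangle\varphi)$. Both $\Lambda$ and $\varphi$ change by a bounded factor when $\langle p\rangle$ does, so the chain rule gives the claim. $\Box$

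From now on $K=2d+7$, and $\|D\|_H$ denotes the $C^K$ norm of $(y,u)\mapsto D(Hy,u)$.

**Lemma A.2.** *Let $D$ be real and smooth on $\mathbb R\times\mathbb S^{d-1}$, odd in $y$, even in $u$, and zero for $|y|\ge2H$. There is a real continuous $g$ on $\mathbb R^d$ with*
$$\hat g(su)=\int e^{isy}\partial_yD(y,u)\,dy,\qquad|g(x)|\le C\|D\|_H\,H^{-d}\langle x/H\rangle^{-d-q},$$
*where $q=2$. If $\int yD(y,u)\,dy$ is a quadratic form in $u$, the bound holds with $q=4$.*

*Proof.* By scaling, assume $H=\|D\|_H=1$. The prescribed transform is the real even function
$$G(su)=s\int\sin(sy)D(y,u)\,dy.$$
Integrating by parts $d+2$ times shows that its derivatives of order at most $d+5$ are $O(|\eta|^{-d-1})$ for $|\eta|\ge1$. So $(1-\chi(|\eta|))G$ has inverse transform $O(\langle x\rangle^{-d-5})$.

For $|\eta|\le2$, we have $|\partial^\alpha G|\le C|\eta|^{2-|\alpha|}$. In the second case, subtract the polynomial $s^2\int yD\,dy$, whose product with $\chi(|\eta|)$ has a Schwartz transform. The bound for the remainder is $C|\eta|^{4-|\alpha|}$.

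In either case, a smooth dyadic piece at $|\eta|\asymp2^{-j}$ has inverse transform bounded by $C2^{-j(d+q)}\langle2^{-j}x\rangle^{-d-5}$. The sum over $j\ge0$ is at most $C\langle x\rangle^{-d-q}$. $\Box$

The next lemma is a spherical analogue, with control of the weights, of the vanishing sums of Cauchy kernels of Wolff (1921). Fix a nonzero smooth $\beta$ with compact support in $(0,1)$ and $0\le\beta\le1$. For $|x|<1$, put
$$\psi(x)=\int_0^1\frac{\beta'(t)^2x^4}{1-\beta(t)x^2}\,dt=\sum_{k\ge2}c_kx^{2k},\qquad c_k>0.$$

**Lemma A.3.** *For $0<r\le1/2$ there are vectors $a_i\in\mathbb R^d$ with $0<|a_i|\le r$ and weights $w_i\asymp i^{-5}$ such that $\sum_{i\ge1}w_i\psi(a_i^\top u)$ is constant on $\mathbb S^{d-1}$. The implied constants depend only on $d$.*

*Proof.* Let $\mathcal Z_l(e,u)$ be the reproducing kernel of the spherical harmonics of degree $l$, for the uniform probability measure. Then $\sum_{l\le t}|\mathcal Z_l|\le Ct^{d-1}$. The power $(e^\top u)^{2k}$ is a combination of $\mathcal Z_0,\mathcal Z_2,\dots,\mathcal Z_{2k}$ with positive coefficients. Hence, for $0<s<s'\le1/2$,
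$$\psi(s\,e^\top u)=\sum_{l\text{ even}}\lambda_l(s)\mathcal Z_l(e,u),\qquad0<\lambda_l(s)\le(s/s')^l\lambda_l(s'). \tag{7}$$

A spherical $t$-design is a finite set on which averaging integrates all polynomials of degree at most $t$ exactly. Bondarenko et al. (2013) proved that $t$-designs on $\mathbb S^{d-1}$ exist with every size at least $c_dt^{d-1}$. For $k\ge k_0$, take a $(2\cdot4^k)$-design $\mathcal E_k$ of size $M_k\asymp4^{k(d-1)}$. Put $r_k=r\exp(-2^{-k})$ and
$$\Psi_k(u)=M_k^{-5}\sum_{e\in\mathcal E_k}(1+\pi_k(e))\,\psi(r_ke^\top u),$$
where $\pi_k$ is an even polynomial of degree at most $4^k$, chosen below. Write $[\,\cdot\,]_l$ for the harmonic component of degree $l$. For even $l$ with $0<l\le4^k$, the design property gives
$$[\Psi_k]_l=M_k^{-4}\lambda_l(r_k)[\pi_k]_l.$$

Set $\pi_{k_0}=0$ and, recursively,
$$\pi_k=-M_k^4\sum_{\substack{4^{k-1}<l\le4^k\\ l\text{ even}}}\lambda_l(r_k)^{-1}\Big[\sum_{j<k}\Psi_j\Big]_l .$$
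By induction, $\sum_{j\le k}\Psi_j$ has no components of degrees $1,\dots,4^k$.

Suppose that $|\pi_j|\le1/2$ for $j<k$. The total weight in the earlier blocks is then bounded by a constant depending only on $d$, and $r_j/r_k\le\exp(-2^{-k})$. By (7),
$$|\pi_k|\le CM_k^4\,4^{k(d-1)}\exp(-2^{k-2}).$$
This is at most $1/2$ if $k_0=k_0(d)$ is large. So $\sum_k\Psi_k$ converges uniformly to a constant. Finally, list the points $r_ke$ and weights $M_k^{-5}(1+\pi_k(e))$ block by block. An index $i$ in block $k$ satisfies $i\asymp M_k$, so $w_i\asymp i^{-5}$. $\Box$

**Proof of Theorem 3.2.** Let $L(x)=\log(2+|x|^2)$. Let $f_0$ be the probability density proportional to $\langle x\rangle^{-d-2}L(x)^{-2}$, which has finite variance. Its marginal density satisfies
$$\varphi\asymp\langle p\rangle^{-3}L^{-2},\qquad\varphi=\mathcal O(\varphi),\qquad n\asymp\langle p\rangle^{-1}L^{-2}.$$

*Step 1: the ellipsoids.* Take $a_i,w_i$ from Lemma A.3 with $r^2=\epsilon$. For $p\ge0$, put
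$$\theta(p)=\int_0^p\varphi/n^2,\qquad\theta_i=\sum_{j<i}w_j^{-1},\qquad I_i=\theta^{-1}[\theta_i,\theta_{i+1}].$$
Define a smooth even family by
$$S(p)=I-\beta\big(w_i(\theta(p)-\theta_i)\big)\,a_ia_i^\top,\qquad p\in I_i.$$
We have $\theta'=\mathcal O(L^2\langle p\rangle^{-1})$ and $1+\theta\asymp L^3$. On $I_i$, $1+\theta\asymp i^6$, so $L\asymp i^2$ and $w_i\theta'=\mathcal O(\langle p\rangle^{-1})$. Therefore $S-I=\mathcal O(\epsilon)$. Lemma A.1, with $S_*=I$ and $\Lambda=1$, gives
$$T_u-p=\mathcal O(\epsilon\langle p\rangle),\qquad D=\mathcal O(\epsilon\langle y\rangle^{-2}L^{-2}). \tag{8}$$

*Step 2: truncated second moments.* By (3),
$$T_u^2=p^2h^2-pm\,\partial_p(h^2)+m^2(\partial_ph)^2.$$
The first two terms are quadratic forms in $u$. Since $m^2\varphi=1/\theta'$, a change of variable gives
$$\int_{I_i}m^2(\partial_ph)^2\varphi\,dp=\tfrac14w_i\psi(a_i^\top u).$$
The sum over all $i$ is constant on the sphere, and hence is a quadratic form there. If $H\in I_i$, the part of this sum coming from $p>H$ has $C^K$ norm at most $C\epsilon\sum_{j\ge i}w_j\le C\epsilon L(H)^{-2}$. Thus
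$$\int_{|p|\le H}(T_u^2-p^2)\varphi\,dp=\text{a quadratic form}+O_{C^K}\big(\epsilon L(H)^{-2}\big). \tag{9}$$

For $j\ge0$, let $G_j(y)=\int_0^yt\chi(2^{-j}t)\,dt=4^jG_0(2^{-j}y)$. Integration by parts gives
$$\int y\chi(2^{-j}y)D(y,u)\,dy=-\int\big[G_j(T_u(p))-G_j(p)\big]\varphi(p)\,dp. \tag{10}$$
For small $\epsilon$, $|p|/2\le|T_u(p)|\le2|p|$. The bracket therefore equals $(T_u^2-p^2)/2$ for $|p|\le2^{j-1}$ and vanishes for $|p|\ge2^{j+2}$. In between, its $C^K$ norm in $u$ is at most $C\epsilon4^j$ by (8), and this range has $\varphi$-mass at most $C4^{-j}(1+j)^{-2}$.

Together with (9), this shows that (10) is a quadratic form plus an even smooth function $E_j(u)$ with
$$\|E_j\|_{C^K}\le C\epsilon(1+j)^{-2}.$$

*Step 3: the density.* Choose an odd smooth function $\eta$ supported in $[-2,2]$ with $\int y\eta(y)\,dy=1$. Put $D^{(-1)}=0$ and
$$D^{(j)}=\chi(2^{-j}y)D-4^{-j}\eta(2^{-j}y)E_j(u),\qquad D_j=D^{(j)}-D^{(j-1)}.$$
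Then $D_j$ vanishes for $|y|\ge2^{j+1}$, $\int yD_j\,dy$ is a quadratic form, and $\|D_j\|_{2^j}\le C\epsilon4^{-j}(1+j)^{-2}$. Lemma A.2 with $q=4$ gives functions $g_j$ such that
$$\sum_{j\ge0}|g_j(x)|\le C\epsilon\sum_{j\ge0}2^{-j(d+2)}(1+j)^{-2}\langle2^{-j}x\rangle^{-d-4}\le C'\epsilon f_0(x).$$
The last inequality follows by splitting the sum at $2^j\asymp\langle x\rangle$.

For small $\epsilon$, the function $f=f_0+\sum_jg_j$ is continuous and lies between $f_0/2$ and $2f_0$. Since $\partial_yD^{(j)}\to\partial_yD$ in $L^1(dy)$, we have $\hat f(su)=E\exp(isT_u(\xi))$. So $f$ is a probability density with finite variance, and Lemma 2.5 applies. The family $S$ contains both $I$ and matrices not proportional to $I$, so $f$ is not elliptical. $\Box$

**Proof of Theorem 4.1.** The function $\tau\mapsto N_\tau(u)$ is concave, symmetric about $1/2$, and zero at $0$. By polarization, $\Sigma$ is locally Lipschitz. On $(0,1/2)$ we have
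$$0\le\dot N_\tau(u)\le N_\tau(u)/\tau,\qquad\operatorname{Var}(u^\top Z)=2\int_0^{1/2}\dot N_\tau(u)^2\,d\tau.$$
By Hardy's inequality, $\sigma_1/\tau$ and $\sigma_2/\tau$ belong to $L^2(0,1/2)$.

Let $z=e^{\kappa+i\vartheta}$ and $y=\operatorname{Im}z>0$. For real $w$, $N_\tau(1,w)=\sigma_2|w+z|$, so
$$\frac{\dot N_\tau(1,w)}{N_\tau(1,w)}=\frac{\dot\sigma_2}{\sigma_2}+\operatorname{Re}\frac{\dot z}{w+z}.$$
The last term is thus at most $1/\tau$ in absolute value. As $w$ varies, $\dot z/(w+z)$ traces a circle of diameter $|\dot z|/y$. Hence $|\dot z/z|\le|\dot z|/y\le2/\tau$. Put
$$q=\sigma_2^2\,y\,(\dot z/z)^2=(\dot\kappa+i\dot\vartheta)^2\sqrt{\det\Sigma}.$$
Both $|q|\le4\sigma_1\sigma_2/\tau^2$ and $|q|/y\le4\sigma_2^2/\tau^2$ are integrable. Therefore
$$F(w)=\int_0^{1/2}\frac{q(\tau)}{w+z(\tau)}\,d\tau$$
is bounded and continuous on the closed upper half-plane, analytic in its interior, and tends to $0$ at infinity.

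We use the identities
$$|w+z|^2\Big(\operatorname{Re}\frac{\dot z}{w+z}\Big)^2=(\operatorname{Re}\dot z)^2+y\operatorname{Im}\frac{\dot z^2}{w+z},\qquad\frac1{w+z}=\frac1z-\frac w{z^2}+\frac{w^2}{z^2(w+z)}.$$
They give
$$\dot N_\tau(1,w)^2=\dot\sigma_1^2+c(\tau)w+\dot\sigma_2^2w^2+w^2\operatorname{Im}\frac{q}{w+z}$$
for some $c(\tau)$. Taking $w=1$ shows that $c$ is integrable.

Now integrate in $\tau$ and compare with the polynomial $\operatorname{Var}(X+wY)/2$. It follows that $\operatorname{Im}F(w)=c_0/w$ for real $w\ne0$ and some constant $c_0$. Boundedness forces $c_0=0$. A bounded harmonic function on the half-plane with zero boundary values vanishes. So $F$ is constant, and hence $F\equiv0$. Letting $w\to i\infty$ in $wF(w)$ gives $\int_0^{1/2}q=0$, whose real part is (4).

Statement (i) clearly implies (ii) and (iii). Under (ii), $\kappa$ is constant. By (4) so is $\vartheta$, which gives (i).

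Assume (iii). Replacing $Y$ by $-Y$ if necessary, let $\vartheta$ be nondecreasing, with limit $\vartheta_0$ at $0$. Put
$$\Gamma=z((0,1/2]),\qquad\Omega=\{re^{i\phi}:r>0,\ \vartheta_0<\phi<2\pi\}.$$
For every $\phi>\vartheta_0$, the part of $\Gamma$ with argument at least $\phi$ is compact. Also, $\Gamma$ meets each ray from the origin in an interval, possibly empty. From any point of $\Omega\setminus\Gamma$ one can therefore move radially, inward or outward, beyond that compact part, and then rotate into the lower half-plane. So $\Omega\setminus\Gamma$ is open and connected.

Let $\mu$ be the image of the complex measure $q\,d\tau$ under $z$. Its Cauchy transform $\int(\zeta-w)^{-1}d\mu(\zeta)$ is analytic on $\Omega\setminus\Gamma$, and equals $F(-w)=0$ on the lower half-plane. It therefore vanishes on $\Omega\setminus\Gamma$. The locally Lipschitz curve $\Gamma$ has area zero, and the distributional $\bar\partial$-derivative of the transform is $-\pi\mu$. Hence $\mu=0$ on $\Omega$.

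Let $\mathcal T$ be the set of levels at which $\dot z$ exists and $\dot\vartheta>0$. For $\tau\in\mathcal T$, the value $\vartheta(\tau)$ exceeds $\vartheta_0$ and is taken at no other level in $(0,1/2]$. Thus $\int_{\mathcal T'}q=\mu(z(\mathcal T'))=0$ for every compact $\mathcal T'\subset\mathcal T$. Since $q\ne0$ on $\mathcal T$, this set has measure zero. So $\vartheta$ is constant. By (4) so is $\kappa$, which gives (i). $\Box$

**Proof of Corollary 4.2.** If $Z$ is sign-compatible at all levels, it is level-wise elliptical by Theorem 2.2. Apply Theorem 4.1 to each pair of components. The correlations of $\Sigma(\tau)$ and the ratios of its diagonal entries are all constant, so the matrices $\Sigma(\tau)$ are proportional. The converse was noted in Section 2.2. $\Box$

**Proof of Theorem 4.3.** Let $\varphi$ be the $t_\nu$ density, for which $n=(\nu+p^2)\varphi/(\nu-1)$. Put $S(p)=R(\langle p\rangle^{-\epsilon})$.

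Fix $p_*\ge0$. Lemma A.1 applies, uniformly in $p_*$, with
$$S_*=S(p_*),\qquad\Lambda(p)=1+\big|\log(\langle p\rangle/\langle p_*\rangle)\big|.$$
It gives $D=\mathcal O(\epsilon\Lambda\langle y\rangle^{-\nu})$. The laws of $h_*\xi$ are the projections of the multivariate $t_\nu$ density $f_*$ with scatter matrix $S_*$. This density satisfies $f_*(x)\ge c\langle x\rangle^{-d-\nu}$, uniformly in $p_*$.

Put $D_0=\chi(y)D$, and $D_j=[\chi(2^{-j}y)-\chi(2^{1-j}y)]D$ for $j\ge1$. Then $\|D_j\|_{2^j}\le C\epsilon\Lambda(2^j)2^{-j\nu}$. Lemma A.2 with $q=2$ gives functions $g_j$ with
$$|g_j(x)|\le C\epsilon\,\Lambda(2^j)\,2^{-j(d+\nu)}\langle2^{-j}x\rangle^{-d-2}. \tag{11}$$
The series $f=f_*+\sum_jg_j$ converges uniformly and in $L^1$, and $\hat f(su)=E\exp(isT_u(\xi))$. In particular, the continuous function $f$ has integral $1$ and does not depend on $p_*$.

To prove positivity at a given $x$, choose $p_*=|x|$. Apart from the logarithmic factor $\Lambda$, the bounds in (11) decrease geometrically on both sides of $2^j\asymp\langle x\rangle$. On the side $2^j\le\langle x\rangle$, this uses $\nu<2$. Their sum is at most $C\epsilon\langle x\rangle^{-d-\nu}$, which is less than $f_*(x)$ for small $\epsilon$, uniformly in $x$.

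Thus $f$ is a probability density. Lemma 2.5 and Theorem 2.3(iii) show that its quantile correlation matrix at level $\Phi(p)$ is $S(p)$. For a coordinate vector $u$ we have $h=1$ and $T_u(p)=p$, so every marginal is $t_\nu$. $\Box$
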